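# The Minimax Cost of Variance Reduction with an Inexact Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of convex composite optimization on a bounded Euclidean domain when the objective and the variance of its stochastic oracle are approximately smooth. The model is that of Rodomanov, Jiang and Stich: a stochastic gradient costs one unit, and its possibly biased mean costs $n$ units. We allow arbitrary families of smoothness parameters and unrestricted dimension. For every accuracy above an absolute multiple of the oracle's bias, the minimax cost is of order
$$K_f+n\min\{K_f,K_g\}+np .$$
Here $K_f$ and $K_g$ are explicit functions of the parameters, and $p$ counts the steps of a scalar recursion. The coefficient of $np$ is exactly one. The bound is attained by a method with AdaGrad stepsizes whose error floor is of the order of the bias. Up to a constant factor in cost, the method needs only $n$, the diameter, a budget, and the ratio of the target accuracy to the bias. The lower bounds hold for all randomized methods. As an application, we obtain the complexity of finite sums with convex Hölder smooth components for every exponent and accuracy.

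## 1 Introduction

**Motivation.** Approximate smoothness (Devolder et al. 2014) describes smooth, nonsmooth and inexactly computed objectives by a pair $(\delta_f,L_f)$. Rodomanov et al. (2024) introduced a similar pair $(\delta_g,L_g)$ for the variance and gave two universal variance-reduced methods.

The guarantees of these methods are incomparable. UniSvrg tolerates oracle errors but is slow. UniFastSvrg is accelerated, but its bound accumulates both errors and contains a start-up cost of $n\log\log n$. We ask what the problem class itself costs.

**Related work.** For deterministic oracles, the trade-off between acceleration and bias is handled by intermediate gradient methods (Devolder et al. 2013). Dvurechensky and Gasnikov (2016) extended them to bounded noise.

For exact smooth finite sums, Allen-Zhu (2017) introduced the three-point coupling that we use. The mini-batch bounds in that paper and in Murata and Suzuki (2017) separate the costs of curvature and variance. Song et al. (2020) and Carmon et al. (2022) obtained $O(n\log\log n+\sqrt{nLD^2/\epsilon})$. The lower bound of Woodworth and Srebro (2016) is $\Omega(n+\sqrt{nLD^2/\epsilon})$, and this gap is still recorded by Zhang et al. (2026).

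**Contributions.**

1. In Section 3, we characterize the minimax cost for all families of parameters and all accuracies above a constant multiple of the bias.
2. In Section 4, we give a method that attains it. Compared with UniFastSvrg, it saves a factor $\sqrt n$ in the $L_f$ term, reaches accuracy $O(\delta_f)$, and has no error floor caused by $\delta_g$.
3. In Section 5, we show that every term is necessary, already for averages of $n$ convex functions.
4. In Section 6, we specialize to Hölder smooth sums. Above a threshold accuracy, we find the optimal number of passes up to an additive constant.

*Table 1.1: Cost of expected accuracy $\epsilon$, in BigO-notation. Here $L=L_f+L_g$ and $\delta=\delta_f+\delta_g$. The last row is optimal whenever $K_g\le K_f$, and always $np=O(n+n\log\log(n+2)+K_f)$.*

| Method | Cost | Valid for |
|---|---|---|
| UniSvrg | $n\log(2+\frac{LD^2}{\epsilon})+\frac{LD^2}{\epsilon}$ | $\epsilon\gtrsim\delta$ |
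| UniFastSvrg | $nt$, where $t=\log\log n+\sqrt{\frac{LD^2}{n\epsilon}}$ | $\epsilon\gtrsim t\delta$ |
| Algorithm 4.2 | $n(1+p)+\sqrt{\frac{(L_f+nL_g)D^2}{\epsilon}}+\frac{(L_f\delta_f+L_g\delta)D^2}{\epsilon^2}$ | $\epsilon\gtrsim\delta_f$ |

## 2 Preliminaries

**Notation.** Norms are Euclidean. The letters $c,C$ denote positive absolute constants, which may change between occurrences and are not optimized. For differentiable $\phi$, let $\beta_\phi(x,y)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. If $\phi$ is convex and $L$-smooth, then $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\beta_\phi(x,y)$ (cocoercivity).

**Problem Formulation.** The problem is
$$F^*:=\min_{x}\,[F(x):=f(x)+\psi(x)],\tag{P}$$
where $f:\mathbb R^d\to\mathbb R$ is convex, and $\psi$ is a known proper closed convex function. Let $x^*$ be a solution and $\Delta(x)=F(x)-F^*$.

Fix nonempty sets $\mathcal P_f,\mathcal P_g$ of pairs $(\delta,L)$ with $\delta\ge0$ and $L>0$. Singletons give the assumptions of Rodomanov et al. (2024).

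**Assumption 2.1.** The diameter of $\operatorname{dom}\psi$ is at most $D$.

**Assumption 2.2.** There are maps $\bar f,\bar g$ such that, for all $x,y$ and all $(\delta,L)\in\mathcal P_f$,
$$0\le\bar\beta(x,y):=f(y)-\bar f(x)-\langle\bar g(x),y-x\rangle\le\tfrac L2\|x-y\|^2+\delta .$$

**Assumption 2.3.** We have $\mathbb E_\xi g(x,\xi)=\bar g(x)$ and, for all $x,y$ and all $(\delta,L)\in\mathcal P_g$,
$$\operatorname{Var}(x,y):=\mathbb E_\xi\|g(x,\xi)-g(y,\xi)-\bar g(x)+\bar g(y)\|^2\le2L[\bar\beta(x,y)+\delta].$$

We call $\delta_*:=\inf\{\delta:(\delta,L)\in\mathcal P_f\}$ the *bias*.

A method may draw and reuse samples $\xi$. Evaluating $g(x,\xi)$ costs $1$, and evaluating $(\bar f(x),\bar g(x))$ costs an integer $n\ge1$. All other computation is free. Let $N^*(\epsilon)$ be the smallest budget with which a randomized method ensures $\mathbb E\Delta(\hat x)\le\epsilon$ on every instance, in every dimension.

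## 3 Minimax Complexity

For $\epsilon>0$, define
$$K_f=1+\inf_{\mathcal P_f}\Big[\sqrt{\tfrac{LD^2}{\epsilon}}+\tfrac{L\delta D^2}{\epsilon^2}\Big],\qquad K_g=1+\inf_{\mathcal P_g}\Big[\sqrt{\tfrac{LD^2}{n\epsilon}}+\tfrac{L(\delta+\delta_*)D^2}{n\epsilon^2}\Big],$$
and let $K=\min\{K_f,K_g\}$. Next, put
$$\omega(e)=\inf_{\mathcal P_g}L(e+\delta+\delta_*),\qquad\Gamma(e)=D\sqrt{\omega(e)/n}.$$
The number $\Gamma(e)$ is the sampling error of $n$ variance-reduced steps whose reference point has residual $e$. Finally, let
$$e_0=\inf_{\mathcal P_f}\big[LD^2+D\sqrt{L\delta}\big],\qquad e_{t+1}=\Gamma(e_t),$$
$$\bar e=\epsilon K_g^2,\qquad p=\min\{t\ge0:e_t\le2\bar e\}.$$

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for every $\epsilon>0$ with $\epsilon\ge C\delta_*$,*
$$\max\{n(p-C),\ c(K_f+nK)\}\ \le\ N^*(\epsilon)\ \le\ np+C(K_f+nK).$$
*In particular, $N^*(\epsilon)=\Theta(K_f+nK+np)$.*

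The term $K_f$ would be paid even if the stochastic oracle had no noise. The term $nK$ pays for the accelerated epochs. The term $np$ pays for finding a reference point from which acceleration becomes useful. If $K_f\le K_g$, then $p=0$, and it is optimal to ignore the stochastic oracle.

Theorem 3.1 follows from Theorems 4.1 and 5.2 below.

## 4 Optimal Method

The basic procedure has two momentum terms. The weight $P_k$ on the previous iterate absorbs the curvature of $f$. The weight $R_j$ on the reference point absorbs the variance. Both are capped through a parameter $B$, following the idea of intermediate gradient methods. We combine them with optimistic AdaGrad steps evaluated at averaged points (Cutkosky 2019; Kavis et al. 2019; Joulani et al. 2020).

> **Algorithm 4.1** $\operatorname{Run}(x;m,j_0,j_1)$
>
> 1. Set $k_0=j_0m$, $\ x_{k_0}=v_{k_0}=\tilde x_{j_0}=x$, $\ G_{k_0}=\bar g(x)$, $\ d_{k_0}=0$, $\ M_{k_0}=0$.
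> 2. **For** $j=j_0,\dots,j_1$:
>    - Obtain $\bar g(\tilde x_j)$ and set $R_j=\frac{jm}{12}\min\{j,B\}$.
>    - **For** $k=jm+1,\dots,(j+1)m$:
>      - $v_k\in\operatorname{argmin}_v\{\langle kG_{k-1}+d_{k-1},v\rangle+k\psi(v)+\frac{M_{k-1}}2\|v-v_{k-1}\|^2\}$.
>      - $P_k=\frac k4\min\{k-1,B\}$, $\ W_k=P_k+R_j+k$.
>      - $x_k=(P_kx_{k-1}+R_j\tilde x_j+kv_k)/W_k$.
>      - $G_k=g(x_k,\xi_k)-g(\tilde x_j,\xi_k)+\bar g(\tilde x_j)$, with a fresh sample $\xi_k$.
>      - $d_k=k(G_k-G_{k-1})$, $\ M_k=(M_{k-1}^2+\|d_k\|^2/D^2)^{1/2}$.
>    - Let $\tilde x_{j+1}$ be the mean of the $m$ points $x_k$ just computed.
> 3. **Return** $\sum_{k>k_0}kx_k\big/\sum_{k>k_0}k$.

> **Algorithm 4.2** $\operatorname{CappedSvrg}(x_0;S,J,B,D)$, with $x_0\in\operatorname{dom}\psi$
>
> 1. $y_0\in\operatorname{argmin}_v\{\langle\bar g(x_0),v\rangle+\psi(v)\}$.
> 2. **For** $t=1,\dots,S$: $\ y_t=\operatorname{Run}(y_{t-1};\lceil n2^{t-S}\rceil,0,0)$.
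> 3. $y=\operatorname{Run}(y_S;n,1,J)$.
> 4. $y'=\operatorname{Run}(x_0;J,0,0)$, using $G_k=\bar g(x_k)$.
> 5. **Return** whichever of $y,y'$ has the smaller value of $\bar f$.

The total cost is at most $(n+2)S+(4J+8)n$.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold. Let $\epsilon>0$ satisfy $\epsilon\ge\delta_*$, and let $B=\epsilon/\delta_*\in[1,\infty]$. If $S\ge p$ and $J\ge K+K_f/n$, the output of Algorithm 4.2 satisfies $\mathbb E\Delta(\hat x)\le C_0\epsilon$, where $C_0$ is an absolute constant.*

The proof is in Appendix B. Apply the theorem with accuracy $\epsilon/C_0$ and the smallest admissible $S,J$. By Lemma A.2, this gives the upper bound in Theorem 3.1.

**Note.** With $S=J$, the method uses only $D$, $n$, $B$ and the budget. It succeeds as soon as the budget exceeds a constant multiple of the minimax cost, simultaneously for all classes with the given bias. If $\delta_*=0$, then $B=\infty$ and no target accuracy is needed. If $\delta_*$ is unknown, one can try $B=1,2,4,\dots$ until $B\ge(J+1)n$ and select by $\bar f$. This multiplies the cost by $O(\log(2Jn))$.

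## 5 Lower Bounds

All our hard instances have the following form.

**Definition 5.1.** An average $f=\frac1n\sum_{i=1}^nf_i$ of convex functions is *regular* if $f_i=f_0+\ell_i$, where $f_0,\ell_i$ are differentiable and, for some $\Lambda_0,\Lambda_1\ge0$:

- (R1) Both $\phi=f$ and $\phi=f_0$ satisfy $\|\nabla\phi(x)-\nabla\phi(y)\|\le\min\{\Lambda_0,\Lambda_1\|x-y\|\}$.
- (R2) Every $(\delta,L)\in\mathcal P_f$ satisfies $L\ge\Lambda_1$ or $L\delta\ge\Lambda_0^2$.
- (R3) $\|\nabla\ell_i(x)-\nabla\ell_i(y)\|^2\le\omega(\beta_{f_i}(x,y))$ for all $i,x,y$.

Take $\bar f=f-\delta_*/2$, $\bar g=\nabla f$, and $g(x,\xi)=\nabla f_\xi(x)$ with $\xi$ uniform. Then (R1) and (R2) give $\beta_f(x,y)\le\frac L2\|x-y\|^2+\frac\delta2$, so Assumption 2.2 holds. By (R3), every pair in $\mathcal P_g$ satisfies
$$\operatorname{Var}\le L(\beta_f+\delta+\delta_*)\le2L(\bar\beta+\delta),$$
which is Assumption 2.3.

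A *local query* chooses $i$ and any $x\in\mathbb R^d$. It returns information determined by $f_i$ in an arbitrarily small neighborhood of $x$, such as its value and gradient. A method of cost $N$ can be simulated with $N$ local queries.

**Theorem 5.2.** *Let $\epsilon>0$, and let $\psi$ be the indicator of a ball of diameter $D$. A randomized method that attains expected error at most $\epsilon$ on all regular averages, in all dimensions, needs at least $\max\{n(p-C),c(K_f+nK)\}$ local queries.*

The proof is in Appendix C. The second term uses a smoothed maximum (Guzmán and Nemirovski 2015), a norm term that handles distant queries (Diakonikolas and Guzmán 2020), and a direct sum (Woodworth and Srebro 2016).

The first term needs a different construction. It has about $p$ blocks of variables, and each component hides one sign in each block. A block stays invisible until almost all signs in the preceding block are known, so each block costs almost a full pass. Gates of this kind are familiar from nonconvex lower bounds (Carmon et al. 2020). Here the curvature of the preceding block makes every component convex, and the amount of curvature needed reproduces the recursion $e_{t+1}=\Gamma(e_t)$.

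## 6 Application to Hölder Smooth Problems

Let $f=\frac1n\sum_if_i$, where a query returns the value and a subgradient of one component. Fix $\nu\in[0,1]$. Suppose that each $f_i$ is convex and $(\nu,H)$-Hölder smooth, meaning
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le H\|x-y\|^\nu.$$
Suppose also that $f$ is $(\nu,H_f)$-Hölder smooth, with $0<H_f\le H$. Define
$$\theta=\frac\nu{1+\nu},\qquad\epsilon_n=\frac{HD^{1+\nu}}{n^{(1+\nu)/2}},\qquad k_f=\Big(\frac{H_fD^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}},$$
$$p_\nu=\min\Big\{t\in\mathbb Z_{\ge0}:\ \theta^t\ln\frac{H_fD^{1+\nu}}{\epsilon_n}\le1+\Big[\ln\frac\epsilon{\epsilon_n}\Big]_+\Big\},$$
with the convention $0^0=1$.

**Corollary 6.1.** *Under Assumption 2.1 and in unrestricted dimension, the randomized complexity of this class is, for every $\epsilon>0$,*
$$\Theta\Big(n(1+p_\nu)+k_f+\min\Big\{nk_f,\ \Big(\frac{n^\nu HD^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}\Big\}\Big).$$
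*For $\epsilon\ge\epsilon_n$, it equals $np_\nu+O(n)$. All constants are absolute.*

The proof is in Appendix D. Algorithm 4.2 with $S=J$ and $B=\infty$ attains the optimal order without knowing $\nu$, $H$ or $H_f$.

For example, let $H_f=H$, $\nu>0$ and $n\ge3$. Reaching $\epsilon_n$ then takes
$$\frac{\ln\ln n}{\ln(1+1/\nu)}+O(1)$$
passes over the data. At $\nu=1$, this excludes a general bound $O(n+\sqrt{nLD^2/\epsilon})$ with an absolute constant, such as the one announced by Liu et al. (2022). The constraint plays no role here, since the instance in Appendix C.2 has an unconstrained minimizer inside the ball.

## Appendix A: Auxiliary Results

**Lemma A.1.** *We have $0\le f-\bar f\le\delta_*$. For $x,y\in\operatorname{dom}\psi$,*
$$\|\bar g(x)-\bar g(y)\|^2\le2L[\bar\beta(x,y)+\delta]\le L^2D^2+4L\delta,\qquad(\delta,L)\in\mathcal P_f,\tag{A.1}$$
$$\operatorname{Var}(x,y)\le8L[\Delta(x)+\Delta(y)+\delta+\delta_*],\qquad(\delta,L)\in\mathcal P_g.\tag{A.2}$$

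*Proof.* The first claim is Assumption 2.2 at $y=x$. The same assumption gives, for every $w$,
$$\bar f(x)+\langle\bar g(x),w-x\rangle\le f(w)\le f(y)+\langle\bar g(y),w-y\rangle+\tfrac L2\|w-y\|^2+\delta.$$
Taking $w=y+(\bar g(x)-\bar g(y))/L$ proves (A.1).

For (A.2), take $w=(x+y)/2$. Convexity of $\psi$ gives
$$\bar\beta(w,x)+\bar\beta(w,y)=f(x)+f(y)-2\bar f(w)\le\Delta(x)+\Delta(y)+2\delta_*.$$
Now use $\operatorname{Var}(x,y)\le2\operatorname{Var}(w,x)+2\operatorname{Var}(w,y)$. ∎

**Lemma A.2.**

1. *$\Gamma$ is nondecreasing and subadditive, and $\Gamma(e)/\sqrt e$ is nonincreasing.*
2. *$e_0\le\epsilon K_f^2$, and $\Gamma(e)\le\sqrt{e\bar e}$ for $e\ge\bar e$.*
3. *For $t\ge p$, we have $e_t\le2\bar e$. For $t<p$, we have $e_t/\bar e\ge2^{2^{p-1-t}}$, and also $e_{t-1}/e_t\ge e_t/\bar e$ if $t\ge1$. In particular, $2^{p-1}\le\log_2K_f^2$ if $p\ge1$.*
4. *Replacing $\epsilon$ by $\epsilon/\lambda$, with $\lambda\ge1$, multiplies $K_f$ and $K_g$ by at most $\lambda^2$. It increases $p$ by at most $\lceil\log_2\log_2(2\lambda)\rceil$.*

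*Proof.* By its definition, $\omega$ is nondecreasing and $\omega(e)/e$ is nonincreasing. This gives claim 1.

For a given pair, let $a_1,a_2$ be the two summands in the definition of $K_f$. Then $e_0\le\epsilon(a_1^2+\sqrt{a_2})\le\epsilon(1+a_1+a_2)^2$. With the summands of $K_g$ instead,
$$\Gamma(\bar e)^2\le\epsilon\bar ea_1^2+\epsilon^2a_2\le\epsilon\bar e(1+a_1+a_2)^2.$$
Taking infima gives $e_0\le\epsilon K_f^2$ and $\Gamma(\bar e)\le\bar e$. With claim 1, this proves claim 2.

Claim 3 follows by iterating claim 2. For claim 4, note that the new value of $\bar e$ is at least $\bar e/\lambda$, and apply claim 2 at the new accuracy. ∎

## Appendix B: Proof of Theorem 4.1

**Lemma B.1.** *Let $B=\epsilon/\delta_*\ge1$, and let $e_{\rm in}=\mathbb E\Delta(x)<\infty$ for the input of Algorithm 4.1. In the following two cases, the expected residual of the output is at most a finite number $e$ satisfying the stated inequality.*

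*(a) If $j_0=j_1=0$, then*
$$e\le C\epsilon(1+K_f/m)^2+C\sqrt{n/m}\;\Gamma(e+e_{\rm in}).$$
*The last term is absent when $G_k=\bar g(x_k)$.*

*(b) If $m=n$, $j_0=1$ and $j_1=J$, then*
$$e\le Ce_{\rm in}/J^2+C\epsilon\big(1+K_f/(nJ)+K_g/J\big)^2.$$

*Proof.* Let $T=(j_1+1)m$. All sums run over $k_0<k\le T$, and $j$ denotes the epoch containing $k$. In both cases $T^2/3\le\sum k\le T^2$. We take $e=\sum k\,\mathbb E\Delta(x_k)/\sum k$, which bounds the expected residual of the output by convexity.

*Step 1: regret.* Optimality of $v_k$ gives
$$\langle kG_{k-1}+d_{k-1},v_k-x^*\rangle+k[\psi(v_k)-\psi(x^*)]\le\tfrac{M_{k-1}}2\big(\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2-\|v_k-v_{k-1}\|^2\big).$$
We have $kG_k=kG_{k-1}+d_k$ and
$$\sum\langle d_k-d_{k-1},v_k-x^*\rangle=\langle d_T,v_T-x^*\rangle+\sum\langle d_{k-1},v_{k-1}-v_k\rangle.$$
The terms involving distances to $x^*$ sum to at most $D^2M_T/2$. Also $\langle d_T,v_T-x^*\rangle\le D^2M_T$. By Young's inequality, the remaining terms sum to at most
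$$\sum\frac{\|d_k\|^2}{2M_k}\le D^2\sum(M_k-M_{k-1})=D^2M_T,$$
where $0/0=0$. Hence
$$\sum k\big[\langle G_k,v_k-x^*\rangle+\psi(v_k)-\psi(x^*)\big]\le3D\Big(\sum\|d_k\|^2\Big)^{1/2}.\tag{B.1}$$

*Step 2: coupling.* Apply the affine function $\bar f(x_k)+\langle\bar g(x_k),\cdot-x_k\rangle$ to the convex combination defining $x_k$. This function is a minorant of $f$. Using also $f\le\bar f+\delta_*$ and convexity of $\psi$, we get
$$\begin{aligned}&W_k\Delta(x_k)-P_k\Delta(x_{k-1})-R_j\Delta(\tilde x_j)+P_k\bar\beta(x_k,x_{k-1})+R_j\bar\beta(x_k,\tilde x_j)\\&\qquad\le k\big[\langle\bar g(x_k),v_k-x^*\rangle+\psi(v_k)-\psi(x^*)\big]+W_k\delta_*.\end{aligned}$$
The cap ensures $W_k\delta_*\le2k\epsilon$.

Sum over $k$, and bound $m\Delta(\tilde x_{j+1})$ by the sum of $\Delta(x_k)$ over epoch $j$. We have $P_{k+1}-P_k\le k/2$. For $j\ge1$, we also have $R_{j+1}-R_j\le m(2j+1)/12\le k/4$. Thus each $\Delta(x_k)$ keeps a coefficient of at least $k/4$. The coefficient of the input residual is $P_{k_0+1}+mR_{j_0}\le j_0m^2$.

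Introduce
$$U_k=\mathbb E\|\bar g(x_k)-\bar g(x_{k-1})\|^2,\qquad V_k=\mathbb E\|G_k-\bar g(x_k)\|^2,$$
$$Z_f=\sum P_k\mathbb E\bar\beta(x_k,x_{k-1}),\qquad Z_g=\sum R_j\mathbb E\bar\beta(x_k,\tilde x_j).$$
Then $\sum\mathbb E\|d_k\|^2\le3\sum k^2U_k+15\sum k^2V_k$. Since $v_k$ and $x_k$ are chosen before $\xi_k$, taking expectations and using (B.1) gives
$$\frac e4\sum k+Z_f+Z_g\le j_0m^2e_{\rm in}+2\epsilon T^2+6D\sqrt{\sum k^2U_k}+12D\sqrt{\sum k^2V_k}.\tag{B.2}$$
The right side is finite by our assumptions, so $e$ is finite.

*Step 3: curvature.* For $k\ge2$, we have $k^2\le8(1+T/B)P_k$. Use the first bound of (A.1) for these $k$, and the second for $k=1$. For every pair in $\mathcal P_f$, this gives
$$\sum k^2U_k\le L^2D^2+4L\delta T^3+16L(1+T/B)Z_f.$$
By Young's inequality,
$$6D\sqrt{\sum k^2U_k}\le Z_f+C\big[LD^2(1+T/B)+D\sqrt{L\delta T^3}\big].$$
Since $1/B\le\delta/\epsilon$, the infimum of the bracket is at most $\epsilon(T+K_f)^2$.

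*Step 4: variance.* In case (a), inequality (A.2) gives $\sum k^2V_k\le8m^3\omega(e+e_{\rm in})$. When $G_k=\bar g(x_k)$, the sum is zero.

In case (b), we have $k^2\le48n(1+J/B)R_j$. For every pair in $\mathcal P_g$, Assumption 2.3 gives
$$\sum k^2V_k\le2L\delta T^3+96Ln(1+J/B)Z_g.$$
Apply Young's inequality, use $1/B=\delta_*/\epsilon$, and take the infimum over pairs. The result is
$$12D\sqrt{\sum k^2V_k}\le Z_g+C\epsilon n^2(J+K_g)^2.$$
Substituting these bounds into (B.2) and dividing by $T^2$ proves both claims. ∎

*Proof of Theorem 4.1.* The final selection loses at most $\delta_*\le\epsilon$, so it suffices to bound one of $\mathbb E\Delta(y)$ and $\mathbb E\Delta(y')$. If $K=K_f$, Lemma B.1(a) gives $\mathbb E\Delta(y')\le C\epsilon$.

Suppose $K=K_g$. Let $\eta=\epsilon(K_g+K_f/n)^2\ge\bar e$ and $\hat e_t=\max\{e_t,\eta\}$. By Lemma A.2,
$$\Gamma(\hat e_{t-1})\le\hat e_t,\qquad\Gamma(e)\le\sqrt{e\eta}+\eta\quad(e\ge0).$$
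We claim that $\mathbb E\Delta(y_t)\le A4^{S-t}\hat e_t$ for an absolute constant $A\ge3$.

For $t=0$, optimality of $y_0$ and (A.1) give
$$\Delta(y_0)\le\langle\bar g(y_0)-\bar g(x_0),y_0-x^*\rangle+\delta_*\le2e_0+\delta_*\le3\hat e_0.$$
For the induction step, put $s=S-t$. Lemma B.1(a) and Lemma A.2(1) give
$$e\le C4^s\eta+C2^{s/2}\big(\sqrt{e\eta}+\eta+2^{s+1}\sqrt A\,\hat e_t\big).$$
Absorbing $\sqrt{e\eta}$ by Young's inequality yields $e\le C(1+\sqrt A)4^s\hat e_t$. This proves the claim when $A$ is large enough.

Since $S\ge p$, we obtain $\mathbb E\Delta(y_S)\le2A\eta\le2A\epsilon J^2$. Lemma B.1(b) now gives $\mathbb E\Delta(y)\le C\epsilon$. ∎

## Appendix C: Proof of Theorem 5.2

By rescaling, let $D=1$, with the ball centered at the origin. Our instances are random, so it suffices to consider deterministic methods.

At least $n$ queries are always needed. To see this, let one uniformly chosen component be $\pm\Lambda x$ on $\mathbb R$, with a random sign, and let the others vanish. This average is regular. With fewer than $n$ queries, the component is missed with probability at least $1/n$. The expected error is then at least $\Lambda/(2n^2)$, and $\Lambda$ is arbitrary.

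### C.1 The terms $K_f$ and $nK$

Fix an integer $k\ge1$ and a radius $r$. Put $\zeta=r/\sqrt k$ and $b=\zeta/(32k)$. Choose $m_1,\dots,m_k$ independently and uniformly from $\{1,\dots,Q\}$. For $y\in\mathbb R^{k\times Q}$, define
$$\Psi(y)=\max\Big\{0,\ 2(\|y\|-r),\ \max_{j\le k}(\zeta-y_{j,m_j}-8jb)\Big\},$$
$$\Phi(y)=\min_{y'}\Big[\Psi(y')+\frac{\|y-y'\|^2}{2b}\Big].$$
The function $\Phi$ is convex, nonnegative, $2$-Lipschitz and $(1/b)$-smooth. It satisfies $\Psi-2b\le\Phi\le\Psi$, and the minimizing $y'$ lies within $2b$ of $y$. It vanishes at the point of norm $r$ with entries $\zeta$ in the positions $(j,m_j)$.

**Lemma C.1.** *Consider finitely many independent copies of $\Phi$ and a fixed budget of local queries. If $Q$ is large enough, then with probability at least $1/2$, every copy queried fewer than $k$ times has value at least $\zeta/2$ at the output.*

*Proof.* Consider an idealized run in which the $l$-th query to a copy is answered after deleting the affine pieces with $j>l$. Treat the output as one further query to each copy.

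When the $l$-th query $y$ to a copy is chosen, its indices $m_j$ with $j\ge l$ are still uniform. If $\|y\|\le4r$, at most $16r^2/b^2$ entries of $y$ exceed $b$ in absolute value. For large $Q$, a union bound shows that, with probability at least $1/2$, all such queries satisfy $|y_{j,m_j}|\le b$ for every $j\ge l$.

On this event, consider any $y'$ within $3b$ of a query $y$.

- If $\|y\|\le4r$, each deleted piece minus piece $l$ is at most $2b+3\sqrt2\,b-8b<0$ at $y'$.
- If $\|y\|>4r$, every affine piece is at most $r+\|y'\|\le2(\|y'\|-r)$.

Thus the deletion does not change $\Phi$ near any query, and the idealized and true runs agree. At the output, a copy queried fewer than $k$ times has $\|y\|>4r$ or $|y_{k,m_k}|\le b$. In either case $\Phi(y)\ge\frac34\zeta-3b\ge\zeta/2$. ∎

Put $\Lambda_0=2^7\epsilon\sqrt k$ and $\Lambda_1=2^{11}\epsilon k^2$. If $2^{15}k\le K_f-1$, then for every pair one of the two summands defining $K_f$ is at least $2^{14}k$. Hence (R2) holds.

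*One copy.* Let $r=1/2$, $k=\lfloor2^{-15}(K_f-1)\rfloor$, and $f_i=f_0=(16\epsilon/\zeta)\Phi$. Conditions (R1) and (R3) are immediate. By Lemma C.1, fewer than $k$ queries leave expected error at least $4\epsilon$.

*Independent copies.* Let $r=1/(2\sqrt n)$, $k=\lfloor2^{-15}(K-1)\rfloor$, $f_0=0$, and $f_i=(16\epsilon/\zeta)\Phi_i(y_i)$ on disjoint blocks $y_i$. The average satisfies (R1). By cocoercivity,
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\min\{n\Lambda_0^2,\ 2n\Lambda_1\beta_{f_i}(x,y)\}.$$
Since $2^{15}k\le K_g-1$, every pair in $\mathcal P_g$ satisfies $L\ge2n\Lambda_1$ or $L(\delta+\delta_*)\ge n\Lambda_0^2$. This proves (R3). With fewer than $nk/2$ queries, at least half of the copies receive fewer than $k$. The expected error is therefore at least $2\epsilon$.

If either choice gives $k=0$, use the bound of $n$ queries instead. Altogether, $c(K_f+nK)$ queries are necessary.

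### C.2 The term $n(p-C)$

If $K_f>n^2$, Lemma A.2(3) gives $cK_f\ge cn\sqrt{K_f}\ge n(p-C)$, and we are done. We may therefore assume $K_f\le n^2$ and $p\ge16$. Then
$$e_0/\bar e\le n^4,\qquad2^{p-1}\le4\log_2n.\tag{C.1}$$

**Parameters.** Let $\tau=p-7$. By Lemma A.2, the numbers $e_t$ and the ratios $e_{t-1}/e_t$ are nonincreasing for $t<p$. By (C.1), fewer than eight of these ratios exceed $\sqrt n$. Combining this with Lemma A.2(3),
$$2^{20+2(\tau-t)}\le e_{t-1}/e_t\le\sqrt n,\qquad9\le t\le\tau.\tag{C.2}$$
For $8\le t\le\tau$, set
$$w_t=2^{t-\tau-2},\qquad\rho_t=w_t^2/2,\qquad\lambda_t=2^{-20}w_t^4e_t,$$
$$E_t=\lambda_t\rho_t^2,\qquad\mu_t=\sqrt n\,\lambda_tw_t.$$
For $t\ge9$, set
$$b_t=\frac{E_{t-1}}{64\mu_t}=\frac{2^{-16}w_t^3e_{t-1}}{\sqrt n\,e_t},\qquad s_t=b_t+\frac{w_t}{\sqrt n}.$$
Inequality (C.2) gives
$$w_t/\sqrt n\le b_t\le\rho_{t-1}/4,\qquad s_t\le2b_t.\tag{C.3}$$

**The instance.** The variable is $x=(x^8,\dots,x^\tau)$, with $x^t\in\mathbb R^n$. Draw independent uniform sign vectors $\sigma^t\in\{\pm1\}^n$, and let $z^t=w_t\sigma^t/\sqrt n$. Then $\|z\|<1/2$.

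Let $h_b$ be the Huber function, equal to $\|v\|^2/(2b)$ for $\|v\|\le b$ and to $\|v\|-b/2$ otherwise. Define
$$q_t(x)=2w_t\lambda_th_{2w_t}(x^t),\qquad\gamma_t(x)=\big[1-\|x^t-z^t\|^2/\rho_t^2\big]_+^2.$$
The gradient of the gate $\gamma_t$ has norm at most $2/\rho_t$ and is $(8/\rho_t^2)$-Lipschitz. For $t\ge9$, put
$$u_{i,t}(x)=x_i^t-s_t\sigma_i^t\gamma_{t-1}(x),\qquad\ell_{i,t}=\mu_th_{b_t}(u_{i,t}).$$
Finally, let $f_i=f_0+\ell_i$, where
$$f_0=\sum_{t=8}^\tau q_t,\qquad\ell_i(x)=-\mu_8\sigma_i^8x_i^8+\sum_{t=9}^\tau\ell_{i,t}(x).$$

**Convexity.** Fix $i$ and $t\ge9$. In this step and the next two, $q,\gamma,\rho,\lambda,E$ carry the index $t-1$. The symbols $\mu,b,s,u,\ell$ carry the index $t$.

The two functions $q/4\pm\mu s\gamma$ are convex. Indeed, on $\{\|x^{t-1}\|<2w_{t-1}\}$, the function $q/4$ has curvature $\lambda/4$ in that block, while $\mu s\gamma$ is $(\lambda/4)$-smooth by (C.3). Outside the closed support of $\gamma$, both functions equal $q/4$. These two open sets cover the space, and local convexity implies convexity.

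It follows that $\mu s|\beta_\gamma|\le\beta_q/4$. Therefore
$$\begin{aligned}\beta:=\beta_{q+\ell}(x,y)&=\mu\beta_{h_b}(u(x),u(y))+\mu h_b'(u(x))\beta_u(x,y)+\beta_q(x,y)\\&\ge\tfrac{\mu b}2|h_b'(u(x))-h_b'(u(y))|^2+\tfrac12\beta_q(x,y).\end{aligned}\tag{C.4}$$
So $q_{t-1}+\ell_{i,t}$ is convex. The function $f_i$ is the sum of these functions, $q_\tau$ and a linear term. Hence $f_i$ is convex and $\beta\le\beta_{f_i}(x,y)$.

**Condition (R3).** The functions $q/4\pm\mu s\gamma$ are $(\lambda/2)$-smooth, with Bregman distances at most $\beta_q/2\le\beta$. Applying cocoercivity to both gives
$$\mu s\|\nabla\gamma(x)-\nabla\gamma(y)\|\le\sqrt{\lambda\beta}.$$
By (C.3), we have $\|\nabla u\|\le\sqrt2$ and $\lambda\le256\mu^2/E$. Together with (C.4) and $\|\nabla\ell\|\le\sqrt2\mu$, this yields
$$\|\nabla\ell(x)-\nabla\ell(y)\|^2\le2^{10}\mu^2\min\{1,\beta/E\}.$$
By the recursion for $e_t$, we have $\mu^2=2^{-40}w_t^{10}\omega(e_{t-1})$. Also $E=2^{-30}w_t^8e_{t-1}$. The last bound is thus at most
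$$w_t^2\,\omega(e_{t-1})\min\{1,\beta/e_{t-1}\}\le w_t^2\,\omega(\beta_{f_i}(x,y)).$$
Since $\sum_tw_t\le1/2$, the triangle inequality proves (R3).

**Conditions (R1) and (R2).** The average $\frac1n\sum_i\ell_{i,t}$ is a composition of two maps.

- The inner map $x\mapsto(u_{i,t}(x))_i$ has Jacobian of norm at most $1+4\sqrt n\,b/\rho\le5\sqrt n\,b/\rho$. This Jacobian is $(16\sqrt n\,b/\rho^2)$-Lipschitz.
- The outer map $v\mapsto\frac\mu n\sum_ih_b(v_i)$ is $(\mu/\sqrt n)$-Lipschitz and $(\mu/(nb))$-smooth.

So the gradient of the average has norm at most $5\mu b/\rho\le\lambda\rho$, and Lipschitz constant at most $41\mu b/\rho^2\le\lambda$. Each $q_t$ is $(2w_t\lambda_t)$-Lipschitz and $\lambda_t$-smooth. Summing over $t$ proves (R1) with $\Lambda_0=\Lambda_1=e_0/2$. Every pair in $\mathcal P_f$ has $L+\sqrt{L\delta}\ge e_0$, so (R2) holds.

**The minimizer.** At $z$, we have $\gamma_t=1$, $\nabla\gamma_t=0$ and $u_{i,t}=-\sigma_i^tb_t$. Hence
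$$\nabla_{x^t}f(z)=\lambda_tz^t-\mu_t\sigma^t/n=0.$$
Since $f-q_\tau$ is convex, $f(x)-f(z)\ge\beta_{q_\tau}(z,x)$. This Bregman distance is nondecreasing along rays from $z$, so
$$\|x^\tau-z^\tau\|>\rho_\tau\quad\Longrightarrow\quad f(x)-f(z)\ge E_\tau/2=2^{-39}e_\tau\ge2^{25}\epsilon.\tag{C.5}$$
The last inequality uses $e_\tau\ge2^{64}\bar e$, from Lemma A.2(3).

**Information.** Split the queries into consecutive windows $t=8,\dots,\tau$ of lengths $\lceil(1-w_t)n\rceil$. Their total length is at least $(p-15)n$. Consider a method with at most this many queries, padded to fill all windows.

In an idealized run, answer each query in window $t$ after replacing $\gamma_{t'}$ by zero for all $t'\ge t$. The answer for component $i$ then depends only on $\sigma^8,\dots,\sigma^{t-1}$ and $\sigma_i^t$. Reveal these signs to the method as well.

Fix $t$, and let $x$ be a point chosen no later than the end of window $t$. Given the history, at least $w_tn-1\ge w_tn/2$ signs of $\sigma^t$ are still independent and uniform.

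Each coordinate with $\sigma_i^tx_i^t\le0$ contributes at least $w_t^2/n$ to $\|x^t-z^t\|^2$. Thus $\|x^t-z^t\|\le\rho_t$ allows at most $w_t^2n/4$ such coordinates. This is less than a quarter of the unrevealed signs. Hoeffding's inequality gives
$$\mathbb P(\|x^t-z^t\|\le\rho_t)\le\exp(-w_tn/16).$$

By (C.1), we have $w_t\ge1/(32\log_2n)$ and $\log_2n\ge2^{p-3}\ge2^{13}$. Take a union bound over all these queries and blocks, including the output for $t=\tau$. The failure probability is at most
$$p(pn+1)\exp\big(-n/(512\log_2n)\big)<1/2.$$

Outside the failure event, every gate replaced by zero actually vanishes near the corresponding query. The true and idealized runs then coincide, and the output satisfies (C.5). The expected error therefore exceeds $\epsilon$. ∎

## Appendix D: Proof of Corollary 6.1

Let $D=1$. Take $\mathcal P_f=\{(H_fr^{1+\nu},H_fr^{\nu-1}):r>0\}$, and define $\mathcal P_g$ in the same way with $H$. Then $\delta_*=0$.

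*Comparison of the classes.* Every Hölder instance satisfies Assumption 2.2 with $(\bar f,\bar g)=(f,\nabla f)$, because $u^{1+\nu}/(1+\nu)\le u^2/2+1$ for $u\ge0$. The proof of the first inequality in (A.1) is valid on all of $\mathbb R^d$. Applying it to each component gives Assumption 2.3.

Conversely, consider a regular average and two points at distance $r$. Using the pair indexed by $r$, conditions (R1) and (R2) show that $f$ and $f_0$ are $(\nu,H_f)$-Hölder smooth. Let $X=\|\nabla f_i(x)-\nabla f_i(y)\|/(Hr^\nu)$. Convexity gives $\beta_{f_i}(x,y)\le XHr^{1+\nu}$. Then (R3) yields $X\le1+\sqrt{X+1}$, so $X\le3$.

Dividing a regular average by $3$ therefore gives an instance of the Hölder class. Both bounds of Theorem 3.1 carry over, with the lower bound evaluated at $3\epsilon$.

*The parameters.* The infima defining $K_f$, $K_g$, $e_0$ and $\omega$ each involve one term nonincreasing in $r$ and one nondecreasing. Equating these terms determines each infimum within a factor of two:
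$$K_f=\Theta(1+k_f),\qquad K_g=\Theta\big(1+(\epsilon_n/\epsilon)^{2/(1+3\nu)}\big),\qquad H_f\le e_0\le2H_f,$$
$$(e/\epsilon_n)^\theta\le\Gamma(e)/\epsilon_n\le\sqrt2\,(e/\epsilon_n)^\theta.$$
Since $\theta\le1/2$, induction gives
$$0\le\ln(e_t/\epsilon_n)-\theta^t\ln(H_f/\epsilon_n)\le\ln2.$$

The inequality $\Gamma(\bar e)\le\bar e$ implies $\bar e\ge\max\{\epsilon,\epsilon_n\}$. Hence $e_{p_\nu}\le6\bar e$, and Lemma A.2(2) gives $p\le p_\nu+2$.

In the other direction, $e_p\le2\epsilon K^2$. This holds by definition if $K=K_g$, and by Lemma A.2(2) otherwise. Thus
$$\theta^p\ln(H_f/\epsilon_n)\le[\ln(\epsilon/\epsilon_n)]_++\ln(2K^2),$$
which gives $p_\nu\le p+\lceil\log_2(2K)\rceil$.

Replacing $\epsilon$ by $3\epsilon$ changes $p_\nu$ by at most $2$, and changes $K_f,K_g$ by constant factors. This proves the first assertion. If $\epsilon\ge\epsilon_n$, then $K=O(1)$ and $K_f=O(n)$, which proves the second. ∎
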